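# FoldRed: Near-optimal Stress in every target dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA, random maps and their combination *DiffRed* can all have *Stress* far above the best value attainable on a given data set. We present a randomized algorithm, *FoldRed*, that competes with this value. Let $\Lambda_d$ be the least *Stress* of any embedding of the data in $\mathbb R^d$, linear or not. *FoldRed* returns an embedding in the same dimension $d$ with *Stress*

$$O\left(\Lambda_d\log^{9/2}(2/\Lambda_d)\right).$$

The constant is absolute, and nothing is assumed about the data. The running time is polynomial in the number of points, both dimensions and $\log(1/\Lambda_d)$. The analysis also shows that the residual spectra of weighted PCA determine $\Lambda_d$ up to a polylogarithmic factor. The algorithm extends to least-squares multidimensional scaling of arbitrary dissimilarities.

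## 1 Introduction

Dimensionality reduction replaces $n$ points of $\mathbb R^D$ by $n$ points of $\mathbb R^d$ with similar geometry. A standard measure of the loss is *Stress* [17], the normalized root mean square error of the pairwise distances. Minimizing it is the problem of metric multidimensional scaling (MDS).

A Gaussian random map has *Stress* $O(1/\sqrt d)$ [6]. Shukla, Gupta and Dutta [19] showed how to use the spectrum of the data to improve this. Their algorithm *DiffRed* keeps $k_1$ principal components and sends the residual through $k_2=d-k_1$ Gaussian directions. Its *Stress* is $O(\sqrt{(1-p)/k_2})$, where $p$ is the fraction of the variance in the retained components. They propose that the residual spectrum, summarized by its stable rank, should guide the reduction.

These bounds do not compare the output with the best embedding. Two questions therefore remain. Do residual spectra determine how small *Stress* can be? Can PCA and a random map be combined so as to reach that value?

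We answer both questions positively, up to a polylogarithmic factor, by changing the job of the random map. It no longer supplies coordinates. It sends the data to a *two-dimensional* torus, and locations on the torus define weights for many PCA computations. Under such a map, two points at distance $\delta$ have joint density $O(1/\delta^2)$. This is exactly the factor that converts errors in squared distances, which PCA measures, into errors in distances. We arrange the resulting principal planes in a tree and fold them onto one plane by reflections.

Our contributions are the following.

- We give a polynomial-time algorithm with *Stress* $O(\Lambda_d\log^{9/2}(2/\Lambda_d))$ in exactly $d$ dimensions, where $d$ is part of the input (Theorem 5, Corollary 6). To our knowledge, it is the first such algorithm whose guarantee is near-linear in the optimum.
- We prove that the residual of every weighted PCA bounds the error of every embedding from below (Theorem 1). The best bound of this kind is tight up to a polylogarithmic factor on every data set (Corollary 7).
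- For an arbitrary dissimilarity matrix $\Delta$, we obtain squared error $O(\log^9(1/\varepsilon))\,\mathrm{OPT}+\varepsilon\|\Delta\|_F^2$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$ (Corollary 8).
- We show that linear maps, including *DiffRed*, cannot guarantee *Stress* $o(\sqrt{\Lambda_d})$ (Theorem 9).

## 2 Related Work

Bartal, Fandina and Neiman [6] analyzed the *Stress* of random maps. They also observed that MDS without a dimension constraint is convex. Solving that problem and applying a random map gives an additive error of order $1/\sqrt d$ in *Stress*. The rate $1/\sqrt d$ is optimal in the worst case [5, 6]. Concatenating PCA with a random map of the residual was studied for worst-case distortion in ADAGIO [8], and for *Stress* in [19].

Least-squares MDS is NP-hard already for $d=1$ [10], where Dhamdhere [14] gave an $O(\log n)$-approximation. The closest result for larger $d$ is due to Anderson, Bakshi and Hopkins [2]. They obtain squared error $\mathrm{OPT}+\varepsilon\|\Delta\|_F^2$ in time $(nB)^{\mathrm{poly}(d,1/\varepsilon)}$ for $B$-bit entries. We lose a polylogarithmic factor on $\mathrm{OPT}$, but our running time is polynomial in $d$ and $\log(1/\varepsilon)$. Other recent work treats the Kamada–Kawai objective [4, 12], the number of violated distances [7, 15], and the landscape of squared-distance fitting for exact data [21].

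Local principal planes are aligned or transported in several manifold learning methods [9, 20, 22], and are organized in a tree in [1]. Measuring geometry by deviations from flatness at all locations and scales goes back to Jones [16]. These works do not compare with the optimal *Stress*.

We borrow three tools. The first is the randomly shifted quadtree, as in [3]. The second is the reflection exchanging two subspaces, a relative of the direct rotation in [11]. The third is pairwise transfer of weight, as in pivotal sampling [13] and the Motzkin–Straus argument [18].

## 3 Problem Formulation

Throughout, $C$ denotes an absolute constant that may change from line to line. Logarithms written $\log$ have base 2, and $\sum_{i,j}$ runs over ordered pairs.

**Definition 1 (Data and embedding matrices).** A data matrix $A\in\mathbb R^{n\times D}$ has rows $x_1,\dots,x_n$, not all equal. For $1\le d<D$, an embedding matrix is any $\tilde A\in\mathbb R^{n\times d}$, with rows $\tilde x_1,\dots,\tilde x_n$. We write $\delta_{ij}=\|x_i-x_j\|$ and $\tilde\delta_{ij}=\|\tilde x_i-\tilde x_j\|$.

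**Definition 2 (Stress and optimal Stress).**

$$\Lambda_S(A,\tilde A)=\left(\frac{\sum_{i,j}(\delta_{ij}-\tilde\delta_{ij})^2}{\sum_{i,j}\delta_{ij}^2}\right)^{1/2},\qquad \Lambda_d=\min_{\tilde A\in\mathbb R^{n\times d}}\Lambda_S(A,\tilde A).$$

The zero embedding shows that $\Lambda_d\le1$.

**Definition 3 (Weighted PCA).** For a nonzero $W\in[0,\infty)^n$, let $\bar x_W$ be the $W$-weighted mean of the rows, and put

$$S_W=\sum_iW_i(x_i-\bar x_W)(x_i-\bar x_W)^\top .$$

Set $S_0=0$. Let $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ be the eigenvalues of $S_W$, padded with zeros. The *principal plane* of $W$ is the affine $d$-plane through $\bar x_W$ spanned by $d$ leading eigenvectors, with ties broken by a fixed rule. The *residual score* is

$$\mathrm{res}_d(W)=\max_{k\ge1}\ k\,\lambda_{d+k}(W)^2 .$$

In the terms of [19], a nonzero $\lambda_{d+k}(W)$ is the energy left after $d+k-1$ weighted principal components, divided by the stable rank of that residual.

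**Definition 4 (Spectral Stress).** A bounded random vector $W\in[0,\infty)^n$ is *admissible* if $\delta_{ij}^2\,\mathbb E[W_iW_j]\le1$ for all $i,j$. Define

$$\Psi_d=\sup_{W\text{ admissible}}\mathbb E\,\mathrm{res}_d(W),\qquad \psi_d=\left(\frac{\Psi_d}{\sum_{i,j}\delta_{ij}^2}\right)^{1/2}.$$

Both $\Lambda_d$ and $\psi_d$ are unchanged when the data are translated or rescaled.

## 4 FoldRed Algorithm and Its Analysis

Fix $\varepsilon\in(0,1/2]$, and put $L=\lceil4\log(1/\varepsilon)\rceil$ and $\tau=2^{-L}\le\varepsilon^4$. The algorithm has three ingredients.

**The tree.** Let $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, with the $\ell_\infty$ distance. Each node of the tree consists of a depth and a half-open dyadic box $Q\times J\subseteq\mathbb T^2\times[0,1)$. Put $t_0=\max\{0,\lceil\log n\rceil-6L\}$.

- At depth $t\in\{0,\dots,L\}$, we take all boxes in which the square $Q$ has side $2^{-t}$ and $J=[0,1)$.
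- At depth $L+1+t$, for $t\in\{0,\dots,6L\}$, we take all boxes in which $Q$ has side $\tau$ and $|J|=2^{-t_0-t}$.

The parent of a node is the box one level higher that contains it. Nodes of depth $L$ are called *hubs*. A hub has $2^{t_0}$ children, and every other node has at most four. The height is $H=7L+1$, and leaves have volume at most $\tau^2/n$. We name each edge by its lower endpoint.

**The weights.** For an edge $e=Q\times J$ whose square has side $r$, define

$$u_Q(z)=\max\{\tau,\operatorname{dist}(z,\partial Q)\},\qquad w_Q(z)=\frac1{u_Q(z)\,(r+u_Q(z))},$$

$$w_e(z,\xi)=w_Q(z)\left(1+\frac{\mathbf 1_J(\xi)}{|J|}\right).$$

These functions are positive on the whole space, including outside the box.

**The reflections.** Let $F,F'$ be affine $d$-planes in $\mathbb R^D$ through points $c,c'$. Using an SVD, choose orthonormal bases $V,V'\in\mathbb R^{D\times(D-d)}$ of their normal spaces such that $\Gamma=V^\top V'$ is diagonal and nonnegative. The *residual maps* of the planes are $g(x)=V^\top(x-c)$ and $g'(x)=V'^\top(x-c')$. Set

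$$N=(2I+2\Gamma)^{-1/2},\quad B=(V+V')N,\quad h=N(g+g'),\quad R(x)=x-2Bh(x).\tag{1}$$

Lemma 2 shows that $R$ is an isometry exchanging $F$ and $F'$.

> **Algorithm 1: FoldRed.** Input: $A$, $d$, $\varepsilon$.
>
> 1. Center and rescale the data so that $\frac1n\sum_i\|x_i\|^2=\varepsilon^2/4$. Call $i$ a *core* index if $\|x_i\|\le1/2$.
> 2. Independently sample a standard Gaussian matrix $G\in\mathbb R^{2\times D}$, a uniform $\theta\in\mathbb T^2$, and uniform $\xi_1,\dots,\xi_n\in[0,1)$. Put $z_i=Gx_i+\theta \bmod 1$ and $\omega_i=(z_i,\xi_i)$.
> 3. For a node $v$ and a core index $i$, let $W_i^v$ be the sum of $w_e(\omega_i)$ over the edges $e$ incident to $v$. At a hub, use only the edge to its parent. Put $W_i^v=0$ outside the core. Let $F_v$ be the principal plane of $W^v$.
> 4. For an edge $e$, let $R_e$ be the reflection (1) for the planes at its two ends.
> 5. For each core index $i$, let $e_1,\dots,e_H$ be the edges from the root down to the leaf containing $\omega_i$. Put $\hat x_i=R_{e_1}\circ\cdots\circ R_{e_H}(x_i)$.
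> 6. Project the $\hat x_i$ orthogonally onto the root plane, identify this plane with $\mathbb R^d$, and center the result. This defines $\tilde x_i$ on the core.
> 7. Outside the core, put $\tilde x_i=(\|x_i\|,0,\dots,0)$. Undo the rescaling and return $\tilde A$.

Each point is almost on the plane of its leaf, and Step 5 carries that plane to the root. The difficulty is that two nearby points may lie on opposite sides of a box boundary and undergo different reflections. For this reason $w_Q$ is large near $\partial Q$, which makes the planes fit the points there more closely. The extra weight is affordable because the expected residual of a PCA is controlled by the *integral* of its weight function, and $\int w_Q=O(L)$. The third coordinate and the hubs keep the height of the tree independent of $n$.

Theorem 1 is the lower bound. Lemmas 2–4 prepare the upper bound, Theorem 5, which we prove in this section. The remaining proofs are in the supplementary material.

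**Theorem 1 (Spectral Lower Bound).** For every $W\in[0,\infty)^n$ and every embedding matrix $\tilde A\in\mathbb R^{n\times d}$,

$$\mathrm{res}_d(W)\le1024\sum_{i,j}W_iW_j\,\delta_{ij}^2\,(\delta_{ij}-\tilde\delta_{ij})^2 .$$

Consequently $\psi_d\le32\Lambda_d$.

**Lemma 2 (Reflections).**

(a) The map $R$ in (1) is an isometry and an involution. It satisfies $\operatorname{dist}(R(x),F)=\operatorname{dist}(x,F')$, and likewise with $F$ and $F'$ interchanged.

(b) Let $R_1,\dots,R_m$ have the form (1), with maps $h_1,\dots,h_m$. There are matrices $U_{ab}$ of operator norm at most 8, depending only on the data (1) of $R_a,\dots,R_b$, such that for all $x,x'$,

$$\|R_m\circ\cdots\circ R_1(x)-x'\|^2-\|x-x'\|^2=\sum_{a\le b}\langle U_{ab}h_a(x),h_b(x')\rangle .$$

In the rest of the analysis of Algorithm 1, the data are scaled as in Step 1. In particular $\sum_{i,j}\delta_{ij}^2=\varepsilon^2n^2/2$. For an affine map $\phi$ and an edge $e$, put

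$$\|\phi\|_e=\Big\|\sum_{i\text{ core}}w_e(\omega_i)\,\phi(x_i)\phi(x_i)^\top\Big\|_F^{1/2}.$$

This is the Schatten 4-norm of the matrix with rows $\sqrt{w_e(\omega_i)}\,\phi(x_i)^\top$. It therefore obeys the triangle inequality, and it does not increase when $\phi$ is followed by a linear contraction. Write $g_v$ for a residual map of $F_v$, and $h_e$ for the map $h$ of $R_e$. The value $\|g_v\|_e$ does not depend on the choice of normal basis.

**Lemma 3 (Residuals).** There is an absolute constant $C_0\ge1$ such that, with $\Theta=C_0L^2(L\Psi_d+n^2\tau^2)$, every edge $e$ and each endpoint $v$ of $e$ satisfy

$$\mathbb E\|g_v\|_e^4\le\Theta,\qquad \mathbb E\|h_e\|_e^4\le16\Theta .$$

Put $\ell(z,z')=\max\{\tau,\operatorname{dist}(z,z')\}$. For an ordered pair of edges $(e,f)$, possibly equal, define

$$\kappa(e,f)=\sup\frac1{\ell(z,z')^2\,w_e(\omega)\,w_f(\omega')}.\tag{2}$$

The supremum is over all $\omega=(z,\xi)$ and $\omega'=(z',\xi')$ such that the path from the leaf of $\omega$ to the leaf of $\omega'$ uses both edges, with $e$ no later than $f$. An empty supremum is zero. The numbers $\kappa(e,f)$ are deterministic.

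**Lemma 4 (Covering).** $\sum_{e,f}\kappa(e,f)\le CL^3$.

**Theorem 5 (Stress Bound).** For every $A$, $d$ and $\varepsilon\in(0,1/2]$, the output of *FoldRed* satisfies

$$\mathbb E\,\Lambda_S^2\le C\left(\psi_d^2\log^9(1/\varepsilon)+\varepsilon^2\right).$$

By Theorem 1, the same bound holds with $\Lambda_d$ in place of $\psi_d$.

**Proof.** In the first three steps, all indices are core indices. Write $\hat\delta_{ij}=\|\hat x_i-\hat x_j\|$, $\mathcal E_{ij}=\hat\delta_{ij}^2-\delta_{ij}^2$ and $\ell_{ij}=\ell(z_i,z_j)$.

*Step 1: squared distances after folding.* Apply to both $\hat x_i$ and $\hat x_j$ the inverse of the isometry used for $j$. The common reflections cancel. The second point becomes $x_j$. The first becomes the image of $x_i$ under the reflections on the path from the leaf of $\omega_i$ to the leaf of $\omega_j$, taken in path order. Lemma 2(b) gives

$$\mathcal E_{ij}=\sum_{(e,f)}\langle U_{ef}h_e(x_i),h_f(x_j)\rangle,$$

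where the sum is over the $O(L^2)$ pairs of edges on this path with $e$ no later than $f$. In a tree, $e$ and $f$ determine the edges between them. Hence $U_{ef}$ does not depend on $i$ or $j$.

Apply Cauchy–Schwarz and (2), and then extend each inner sum to all pairs:

$$\sum_{i,j}\frac{\mathcal E_{ij}^2}{\ell_{ij}^2}\le CL^2\sum_{e,f}\kappa(e,f)\sum_{i,j}w_e(\omega_i)w_f(\omega_j)\langle U_{ef}h_e(x_i),h_f(x_j)\rangle^2 .$$

Let $P_e=\sum_iw_e(\omega_i)h_e(x_i)h_e(x_i)^\top$. The inner sum equals

$$\operatorname{tr}(U_{ef}P_eU_{ef}^\top P_f)\le64\,\|P_e\|_F\|P_f\|_F=64\,\|h_e\|_e^2\,\|h_f\|_f^2 .$$

Its expectation is at most $C\Theta$, by Lemma 3 and Cauchy–Schwarz. Lemma 4 now yields

$$\mathbb E\sum_{i,j}\mathcal E_{ij}^2/\ell_{ij}^2\le CL^5\Theta.\tag{3}$$

*Step 2: distances after folding.* If $\ell_{ij}\le2\sqrt L\,\delta_{ij}$, then

$$(\hat\delta_{ij}-\delta_{ij})^2\le\mathcal E_{ij}^2/\delta_{ij}^2\le4L\,\mathcal E_{ij}^2/\ell_{ij}^2 .$$

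Otherwise we use $(\hat\delta_{ij}-\delta_{ij})^2\le|\mathcal E_{ij}|\le\mathcal E_{ij}^2/\ell_{ij}^2+\ell_{ij}^2$. In this case either $\ell_{ij}=\tau$ or $\|G(x_i-x_j)\|_\infty>2\sqrt L\,\delta_{ij}$. The last event has probability at most $4\exp(-2L)\le4\tau^2$, and $\ell_{ij}\le1$ always. With (3), this gives

$$\mathbb E\sum_{i,j}(\hat\delta_{ij}-\delta_{ij})^2\le CL^6\Theta+5n^2\tau^2.\tag{4}$$

*Step 3: the projection.* Let $\gamma_i$ be the distance from $\hat x_i$ to the root plane. By Lemma 2(a), $\gamma_i=\|g_v(x_i)\|$, where $v$ is the leaf containing $\omega_i$. All leaves have the same volume $\alpha\le\tau^2/n$, and $w_v\ge1/(2\alpha)$ on the leaf $v$. Expanding the squared Frobenius norm gives a sum of nonnegative terms, so

$$\|g_v\|_v^4\ge\sum_{i:\,\omega_i\in v}\frac{\gamma_i^4}{4\alpha^2}.$$

Summing over the $1/\alpha$ leaves, we get $\mathbb E\sum_i\gamma_i^4\le4\alpha\Theta\le4\tau^2\Theta/n$. Also $|\tilde\delta_{ij}-\hat\delta_{ij}|\le\gamma_i+\gamma_j$ and $\gamma_i^2\le\gamma_i^4/\tau^2+\tau^2$. Hence

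$$\mathbb E\sum_{i,j}(\tilde\delta_{ij}-\hat\delta_{ij})^2\le4n\,\mathbb E\sum_i\gamma_i^2\le16\Theta+4n^2\tau^2.\tag{5}$$

Let $Z$ be the sum of $(\tilde\delta_{ij}-\delta_{ij})^2$ over core pairs. Since $L^8\tau\le C$, inequalities (4) and (5) give

$$\mathbb EZ\le C(L^9\Psi_d+n^2\tau).\tag{6}$$

*Step 4: points outside the core.* Now let $T=\sum_{i,j}\delta_{ij}^2=\varepsilon^2n^2/2$, summed over all indices. At most $\varepsilon^2n\le n/4$ indices lie outside the core. The image of the core is centered, so

$$\sum_{j\text{ core}}\|\tilde x_j\|^2\le\frac2{3n}\sum_{i,j\text{ core}}\tilde\delta_{ij}^2\le\frac{4(T+Z)}{3n}.$$

Together with $\sum_j\|x_j\|^2=T/(2n)$, this shows that $\sum_j(\|x_j\|^2+\|\tilde x_j\|^2)\le3(T+Z)/n$.

If $i$ is outside the core, then $\|\tilde x_i\|=\|x_i\|$. Thus $|\tilde\delta_{ij}-\delta_{ij}|\le\|x_j\|+\|\tilde x_j\|$ for every $j$. The pairs with an index outside the core therefore contribute at most $12\varepsilon^2(T+Z)$, and

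$$\Lambda_S^2\le4Z/T+12\varepsilon^2 .$$

Finally $\Psi_d/T=\psi_d^2$ and $n^2\tau/T\le2\varepsilon^2$, so (6) proves the theorem. ∎

In the next two statements, the upper bounds are read as zero when $\Lambda_d=0$ or $\psi_d=0$, respectively.

**Corollary 6 (Stress Bound, Monte Carlo Version).** Given only $A$, $d$ and an integer $\eta\ge1$, one can compute an embedding in $\mathbb R^d$ that, with probability at least $1-2^{-\eta}$, satisfies

$$\Lambda_S\le C\,\Lambda_d\log^{9/2}(2/\Lambda_d).$$

If $\Lambda_d=0$, one PCA suffices. Otherwise the computation takes $O(\eta\log(n/\Lambda_d))$ runs of *FoldRed*, each with $L=O(\log(n/\Lambda_d))$.

**Corollary 7 (Spectral Characterization).** For every data matrix and every $d$,

$$\psi_d/32\ \le\ \Lambda_d\ \le\ C\,\psi_d\log^{9/2}(64/\psi_d).$$

**Corollary 8 (Arbitrary Dissimilarities).** Let $\Delta\in[0,\infty)^{n\times n}$ be symmetric with zero diagonal, and let $d\le n$. Put $\mathrm{OPT}=\min_{\tilde A\in\mathbb R^{n\times d}}\sum_{i,j}(\Delta_{ij}-\tilde\delta_{ij})^2$. For $\varepsilon\in(0,1/2]$, one can compute in time $\mathrm{poly}(n,\log(1/\varepsilon))$ an embedding in $\mathbb R^d$ with

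$$\mathbb E\sum_{i,j}(\Delta_{ij}-\tilde\delta_{ij})^2\le C\log^9(1/\varepsilon)\,\mathrm{OPT}+\varepsilon\|\Delta\|_F^2 .$$

**Complexity Analysis.** As in [19], we count real arithmetic operations and treat the SVD and Gaussian sampling as exact. With $D'=\min\{n,D\}$, one run of *FoldRed* takes $O(nDD'+n^2D'^2\log(1/\varepsilon))$ operations (Supplementary Section C).

## 5 Discussion

*FoldRed* applies different isometries to different points. Some nonlinearity of this kind is necessary.

**Theorem 9 (Limit of Linear Maps).** For every sufficiently small $t>0$, there are six points in $\mathbb R^3$ with $\Lambda_2=O(t^2)$ on which every linear map to $\mathbb R^2$ has *Stress* $\Omega(t)$.

On these points, *DiffRed* has *Stress* $\Omega(t)$ for every choice of $k_1$ and $k_2$ and any number of Monte Carlo iterations. Corollary 6 gives $O(t^2\log^{9/2}(1/t))$.

The approximation factor in Corollary 6 depends only on $\Lambda_d$. It is $O(\log^{9/2}n)$ whenever $\Lambda_d\ge n^{-O(1)}$, but it keeps growing for smaller $\Lambda_d$. Our results are theoretical. We have not optimized the constants, and we report no experiments.

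## 6 Conclusion

Weighted PCA guided by a two-dimensional random map attains the optimal *Stress* of every data set, in every target dimension, up to a factor polylogarithmic in the inverse of that optimum. The residual spectra of weighted PCA also give a matching lower bound against all embeddings. We leave open whether the factor can be made constant, or bounded by $\mathrm{polylog}(n)$ for all values of $\Lambda_d$, when $d$ is part of the input.

# Supplementary Material

## A Proof of Theorem 1

A direct comparison of Gram matrices gives the theorem with $(\delta_{ij}+\tilde\delta_{ij})^2$ in place of $\delta_{ij}^2$. That is too weak, because an embedding may pull very close points far apart. We deal with such pairs by randomly transferring weight.

Discard the points of weight zero. Fix $k\ge1$ with $\lambda_m>0$, where $m=d+k$ and $\lambda_a=\lambda_a(W)$. Both sides of the inequality are homogeneous of degree four in $(A,\tilde A)$, so we may assume $\lambda_m=1$. With $q_{ij}=\delta_{ij}|\delta_{ij}-\tilde\delta_{ij}|$, we must show

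$$k\le1024\sum_{i,j}W_iW_jq_{ij}^2.\tag{7}$$

Let $v_1,\dots,v_m$ be orthonormal leading eigenvectors of $S_W$. Define $y_i\in\mathbb R^{m+1}$ to have zeroth coordinate $(\sum_jW_j)^{-1/2}$ and $a$-th coordinate $\lambda_a^{-1/2}\langle v_a,x_i-\bar x_W\rangle$. Then $y_i\ne0$ and $\sum_iW_iy_iy_i^\top=I$. Since $\lambda_a\ge1$ for $a\le m$,

$$\Big\|\sum_ic_iy_i\Big\|\le\Big\|\sum_ic_ix_i\Big\|\qquad\text{whenever }\sum_ic_i=0.\tag{8}$$

In particular $\|y_i-y_j\|\le\delta_{ij}$.

**Three types of pairs.** Put $E_{ij}=\tilde\delta_{ij}^2-\delta_{ij}^2$ and $\mu_{ij}=\max\{\|y_i\|,\|y_j\|\}$. Each pair $i\ne j$ has exactly one of the following types.

*Type 1:* $\tilde\delta_{ij}\le2\delta_{ij}$. Then $|E_{ij}|\le3q_{ij}$.

*Type 2:* $\tilde\delta_{ij}>2\delta_{ij}$ and $\tilde\delta_{ij}>\mu_{ij}/4$. Then

$$\|y_iy_i^\top-y_jy_j^\top\|_F\le2\mu_{ij}\delta_{ij}\le8\tilde\delta_{ij}\delta_{ij}\le16q_{ij}.$$

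*Type 3:* $2\delta_{ij}<\tilde\delta_{ij}\le\mu_{ij}/4$. Then $\|y_i-y_j\|\le\mu_{ij}/8$, so $\langle y_i,y_j\rangle\ge\frac78\mu_{ij}^2$. Hence

$$0\le E_{ij}\le\frac{\mu_{ij}^2}{16}\le\frac{\langle y_i,y_j\rangle^2}{12\,\|y_i\|\,\|y_j\|}.\tag{9}$$

Let $T_1$ and $T_2$ be the sums of $W_iW_jq_{ij}^2$ over the ordered pairs of types 1 and 2.

**Eliminating type 2.** Start from $\sigma=W$, and process the unordered pairs of type 2 in a fixed order. At the pair $\{i,j\}$, do nothing if $\sigma_i+\sigma_j=0$. Otherwise give the whole weight $\sigma_i+\sigma_j$ to $i$ with probability $\sigma_i/(\sigma_i+\sigma_j)$, and to $j$ with the remaining probability. A zero weight stays zero. So at the end, $\sigma_i\sigma_j=0$ for every pair of type 2.

Each $\sigma_i$ is a martingale. For $i\ne j$, a step on a pair other than $\{i,j\}$ changes at most one of $\sigma_i,\sigma_j$, so it preserves $\mathbb E[\sigma_i\sigma_j]$. The final weights therefore satisfy

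$$\mathbb E\sum_{\text{type 1}}\sigma_i\sigma_jE_{ij}^2\le9T_1.\tag{10}$$

The matrix $M=\sum_i\sigma_iy_iy_i^\top$ is a martingale starting at $I$. Its increment at $\{i,j\}$ is $y_iy_i^\top-y_jy_j^\top$ times a scalar of conditional variance $\sigma_i\sigma_j$. Just before that step, this product has expectation $W_iW_j$. By orthogonality of martingale increments, the final matrix satisfies

$$\mathbb E\|M-I\|_F^2=\sum_{\{i,j\}\text{ of type 2}}W_iW_j\|y_iy_i^\top-y_jy_j^\top\|_F^2\le128\,T_2.\tag{11}$$

We will prove that every outcome satisfies

$$k\le8\|M-I\|_F^2+2\sum_{\text{type 1}}\sigma_i\sigma_jE_{ij}^2.\tag{12}$$

Taking expectations and using (10) and (11) then gives (7).

**Removing heavy points.** Call $i$ *heavy* if $y_i^\top My_i>3\|y_i\|^2$. A heavy index satisfies $\|y_i\|^2\le y_i^\top(M-2I)_+y_i$, where $(\cdot)_+$ is the positive part of a symmetric matrix. Since $s(s-2)_+\le(s-1)^2$ for $s\ge0$,

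$$\sum_{i\text{ heavy}}\sigma_i\|y_i\|^2\le\operatorname{tr}\big(M(M-2I)_+\big)\le\|M-I\|_F^2 .$$

Let $\mathcal I$ consist of the indices that are not heavy and have $\sigma_i>0$. Put $M'=\sum_{i\in\mathcal I}\sigma_iy_iy_i^\top$. Let $P$ be the spectral projector of $M'$ for the eigenvalues below $1/2$, and let $\nu$ be its rank. Then

$$\frac\nu2\le\operatorname{tr}P(I-M)+\operatorname{tr}P(M-M')\le\sqrt\nu\,\|M-I\|_F+\|M-I\|_F^2\le\frac\nu4+2\|M-I\|_F^2 .$$

Thus

$$\nu\le8\|M-I\|_F^2.\tag{13}$$

**Bounding type 3.** Let $K=(\sqrt{\sigma_i\sigma_j}\,E_{ij})_{i,j\in\mathcal I}$. Its diagonal is zero, and $\mathcal I$ contains no pair of type 2. So $K=K_1+K_3$, split according to type. The matrix $K_3$ is symmetric with nonnegative entries. For $i\in\mathcal I$, inequality (9) gives

$$\sum_{j\in\mathcal I}(K_3)_{ij}\sqrt{\sigma_j}\,\|y_j\|\le\frac{\sqrt{\sigma_i}}{12\|y_i\|}\,y_i^\top My_i\le\frac14\sqrt{\sigma_i}\,\|y_i\| .$$

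By the Schur test, $K_3$ has operator norm at most $1/4$.

**Counting dimensions.** Let $Y$ have rows $\sqrt{\sigma_i}\,y_i^\top$ for $i\in\mathcal I$, so that $Y^\top Y=M'$. There is a subspace of $\mathbb R^{\mathcal I}$ of dimension $m+1-\nu$ on which $\|Y^\top b\|^2\ge\|b\|^2/2$. Write $c_i=\sqrt{\sigma_i}\,b_i$, and impose the $d+1$ linear conditions

$$\sum_ic_i=0,\qquad\sum_ic_i\tilde x_i=0 .$$

A subspace of dimension at least $k-\nu$ remains. On it, (8) gives

$$b^\top Kb=2\Big\|\sum_ic_ix_i\Big\|^2-2\Big\|\sum_ic_i\tilde x_i\Big\|^2\ge2\|Y^\top b\|^2\ge\|b\|^2 .$$

Hence $b^\top K_1b\ge\frac34\|b\|^2$ there. So $K_1$ has at least $k-\nu$ eigenvalues that are at least $3/4$, and $k-\nu\le2\|K_1\|_F^2$. Together with (13), this proves (12), and therefore (7).

Finally, take an optimal $\tilde A$ and an admissible $W$. Taking expectations over $W$ gives $\mathbb E\,\mathrm{res}_d(W)\le1024\sum_{i,j}(\delta_{ij}-\tilde\delta_{ij})^2$. Thus $\psi_d\le32\Lambda_d$. ∎

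## B Other proofs

**Proof of Lemma 2.** We have $B^\top B=N(2I+2\Gamma)N=I$, and the linear part of $h$ is $B^\top$. So $R$ is the orthogonal reflection in the affine subspace $\{h=0\}$. Moreover

$$g(R(x))=g(x)-2(I+\Gamma)N^2\big(g(x)+g'(x)\big)=-g'(x).$$

The same holds with $g$ and $g'$ interchanged, which proves (a).

For (b), use $B^\top(x-x')=h(x)-h(x')$ and expand the square:

$$\|R(x)-x'\|^2-\|x-x'\|^2=4\langle h(x),h(x')\rangle .$$

Put $x^{(0)}=x$ and $x^{(b)}=R_b(x^{(b-1)})$. The left side of (b) then equals $4\sum_b\langle h_b(x^{(b-1)}),h_b(x')\rangle$. Let $O_a$ be the orthogonal linear part of $R_a$. Telescoping gives

$$x^{(b-1)}-x=\sum_{a<b}\big[R_{b-1}\circ\cdots\circ R_a(x)-R_{b-1}\circ\cdots\circ R_{a+1}(x)\big]=-2\sum_{a<b}O_{b-1}\cdots O_{a+1}B_ah_a(x).$$

Since $h_b(x^{(b-1)})=h_b(x)+B_b^\top(x^{(b-1)}-x)$, the identity holds with $U_{bb}=4I$ and $U_{ab}=-8B_b^\top O_{b-1}\cdots O_{a+1}B_a$ for $a<b$. ∎

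**Proof of Lemma 3.** *Integrals of the weights.* Let $Q$ have side $r\le1/2$. The points within distance $s$ of $\partial Q$ occupy area at most $(r+2s)^2-(r-2s)_+^2\le8s(r+s)$. On the set $\{s/2<u_Q\le s\}$ we have $w_Q\le4/(s(r+s))$. The $L$ such sets with $s=\tau,2\tau,\dots,1/2$ cover the torus. Thus $\int w_Q\le32L$, and $\int w_e\le64L$ for every edge. The function defining $W^v$ is a sum of at most five edge weights, so its integral is at most $320L$.

*Admissibility.* Let $i,j$ be core indices with $\delta_{ij}>0$, and note that $\delta_{ij}\le1$. The point $z_i$ is uniform and independent of $z_j-z_i$. The coordinates of $z_j-z_i$ are independent $\mathcal N(0,\delta_{ij}^2)$ variables reduced modulo 1.

The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. So each coordinate has density at most $2/\delta_{ij}$, and $(\omega_i,\omega_j)$ has density at most $4/\delta_{ij}^2$. Therefore $\delta_{ij}^2\,\mathbb E[W_i^vW_j^v]\le4(320L)^2$. This inequality is trivial for all other pairs. Hence $W^v/(640L)$ is admissible.

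*The whole residual spectrum.* For any nonzero $W$, Cauchy–Schwarz gives

$$(\operatorname{tr}S_W)^2=\left(\frac{\sum_{i,j}W_iW_j\delta_{ij}^2}{2\sum_iW_i}\right)^2\le\frac14\sum_{i,j}W_iW_j\delta_{ij}^4 .$$

For admissible $W$, the expectation of this is at most $\frac14\sum_{i,j}\delta_{ij}^2\le n^2$. We use $\lambda_{d+k}^2\le\mathrm{res}_d(W)/k$ for $k\le\tau^{-2}$, and $\lambda_{d+k}\le\tau^2\operatorname{tr}S_W$ for larger $k$. This gives

$$\sum_{a>d}\lambda_a(W)^2\le3L\,\mathrm{res}_d(W)+\tau^2(\operatorname{tr}S_W)^2 .$$

Applying this to $W^v/(640L)$, we obtain

$$\mathbb E\Big\|\sum_iW_i^v\,g_v(x_i)g_v(x_i)^\top\Big\|_F^2=\mathbb E\sum_{a>d}\lambda_a(W^v)^2\le(640L)^2(3L\Psi_d+n^2\tau^2).\tag{14}$$

*From nodes to edges.* Unless $e$ joins a hub $v$ to one of its children, $w_e(\omega_i)\le W_i^v$ on the core. The Frobenius norm is monotone on positive semidefinite matrices, so (14) bounds $\mathbb E\|g_v\|_e^4$.

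In the remaining case, write $e=Q\times J$ and condition on $G$ and $\theta$. This fixes the core weights $W_i^v=2w_Q(z_i)$, and hence the plane $F_v$. For core indices, the variables $w_e(\omega_i)$ are then independent, with mean $W_i^v$ and variance

$$w_Q(z_i)^2(2^{t_0}-1)\le\tau^{-4}\cdot2n\tau^6=2n\tau^2 .$$

Also $\|g_v(x_i)\|\le1$, because $F_v$ contains a weighted mean of core points. So $\mathbb E\|g_v\|_e^4$ exceeds the left side of (14) by at most $2n^2\tau^2$. This proves the first bound for a suitable $C_0$.

Finally, $N$ in (1) is a contraction. Hence $\|h_e\|_e\le\|g_v\|_e+\|g_{v'}\|_e$, where $v,v'$ are the endpoints of $e$. The second bound follows from $(a+b)^4\le8(a^4+b^4)$. ∎

**Proof of Lemma 4.** Reversing the path shows that $\kappa(e,f)=\kappa(f,e)$. There are $O(L^2)$ pairs of depths. It therefore suffices to fix both depths, with $e$ at least as deep as $f$, and bound the sum by $CL$.

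Write $e=Q\times J$ and $f=Q'\times J'$, where the squares have sides $r\le r'$. For a pair $(\omega,\omega')$ in (2), abbreviate $u=u_Q(z)$, $u'=u_{Q'}(z')$ and $\ell=\ell(z,z')$.

*Case 1: $f$ is neither $e$ nor an ancestor of $e$.* The path ascends through $e$ and descends through $f$, so $\omega\in e$ and $\omega'\in f$. Thus $u\le r$ and $u'\le r'$, and the ratio in (2) is at most

$$4rr'\,|J|\,|J'|\,uu'/\ell^2 .$$

If $Q$ and $Q'$ intersect, then both nodes lie below the hubs, and $Q=Q'$ has side $\tau$. In that case $\kappa(e,f)\le4\tau^2|J||J'|$. These terms sum to at most 4.

Otherwise let $s=\operatorname{dist}(Q,Q')$, which equals $kr$ for an integer $0\le k\le2^L$. A shortest path from $z$ to $z'$ meets both boundaries, so $\ell\ge\max\{u,u',s\}$. Hence $u/\ell\le2r/(r+s)$ and $u'/\ell\le2r'/(r'+s)$, which gives

$$\kappa(e,f)\le\frac{16\,r^2r'^2\,|J|\,|J'|}{(r+s)(r'+s)} .$$

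For given $Q'$ and $k$, the number of squares $Q$ is at most $4(r'/r+2k+1)\le8(r'+s)/r$. Summing over $Q$, $J$ and $J'$ gives at most $128r'^2/(k+1)$. Summing over the $r'^{-2}$ squares $Q'$ and over $k$ gives at most $CL$.

*Case 2: $f$ is $e$ or an ancestor of $e$.* If $f\ne e$, the path ascends through both edges, so $\omega\in e$ and $\omega'\notin f$. If $f=e$, we may assume the same by symmetry. Let $s=\operatorname{dist}(Q,\partial Q')$. Then $s=kr$ for an integer $0\le k\le2^L$, and $r+s\le r'$.

If $z'\notin Q'$, then again $\ell\ge\max\{u,u',s\}$, and the ratio in (2) is at most

$$\frac{2ru|J|\cdot u'(r'+u')}{\ell^2}\le2r|J|\left(\frac{r'u}{\ell}+u\right)\le\frac{6r^2r'|J|}{r+s}.$$

If $z'\in Q'$, then $f$ lies below the hubs and $Q=Q'$ has side $\tau$. The ratio is then at most $4\tau^2|J|$, so the same bound holds.

Here $e$ determines $f$. For given $Q'$ and $k$, there are at most $4r'/r$ squares $Q$. Summing over $Q$ and $J$ gives at most $24r'^2/(k+1)$. Summing over $Q'$ and $k$ gives at most $CL$. ∎

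**Proof of Corollary 6.** Let $\lambda_a$ be the eigenvalues for the weights $W_i=1$, and let $T=\sum_{i,j}\delta_{ij}^2$. Ordinary PCA does not increase distances, so its squared error is at most

$$\sum_{i,j}(\delta_{ij}^2-\tilde\delta_{ij}^2)=2n\sum_{a>d}\lambda_a\le2n^2\lambda_{d+1}.$$

Theorem 1 gives $\lambda_{d+1}\le32\Lambda_dT$. So the computable number $\varepsilon_0=\lambda_{d+1}/(32T)$ satisfies

$$\Lambda_d^2/(64n^2)\le\varepsilon_0\le\Lambda_d .$$

If $\varepsilon_0=0$, then PCA is exact. Otherwise run *FoldRed* $\eta$ times for each power of two $\varepsilon\in[\varepsilon_0/4,1/2]$, and keep the output of least *Stress*. One of these values of $\varepsilon$ lies in $[\Lambda_d/4,\Lambda_d/2]$. For that value, Theorems 1 and 5 and Markov's inequality show that each run meets the claimed bound with probability at least $1/2$. ∎

**Proof of Corollary 7.** The first inequality is Theorem 1, and it implies $\psi_d\le32$. If $\psi_d>0$, apply Theorem 5 with $\varepsilon=\psi_d/64$. If $\psi_d=0$, let $\varepsilon\to0$ in Theorem 5. ∎

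**Proof of Corollary 8.** We use the reduction of [6]. Let $\delta=(\delta_{ij})$ be the distance matrix of a centered configuration of unrestricted dimension. Each $\delta_{ij}^2$ is linear in its Gram matrix, so $\|\Delta-\delta\|_F^2$ is a convex function of that matrix. For $\beta\in(0,1/2]$, the ellipsoid method finds in time $\mathrm{poly}(n,\log(1/\beta))$ a configuration $A$ with

$$\|\Delta-\delta\|_F^2\le\mathrm{OPT}+\beta^2\|\Delta\|_F^2 .$$

If $A$ has rank at most $d$, return it. Otherwise, the triangle inequality gives

$$\Lambda_d^2\,\|\delta\|_F^2\le4\,\mathrm{OPT}+2\beta^2\|\Delta\|_F^2 .$$

It also gives $\|\delta\|_F\le3\|\Delta\|_F$, because $\mathrm{OPT}\le\|\Delta\|_F^2$. Run *FoldRed* on $A$ with parameter $\beta$. By Theorem 5 and the triangle inequality, the expected squared error against $\Delta$ is at most

$$C\log^9(1/\beta)\left(\mathrm{OPT}+\beta^2\|\Delta\|_F^2\right).$$

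Since $\beta\log^9(1/\beta)$ is bounded, it suffices to take $\beta$ to be a small constant multiple of $\varepsilon$. ∎

**Proof of Theorem 9.** Let $a_0\in\mathbb R^3$ be a unit vector. Let $a_1,a_2,a_3$ be unit vectors orthogonal to $a_0$ with $a_1+a_2+a_3=0$. Take the six points $x_{k,\pm}=ka_0\pm ta_k$, for $k=1,2,3$.

The embedding $x_{k,\pm}\mapsto(k,\pm t)$ is exact on pairs with the same $k$. For indices $k\ne l$, both the original and the embedded distance equal $|k-l|+O(t^2)$. So $\Lambda_2=O(t^2)$.

Suppose that a linear map to $\mathbb R^2$ changes every distance by at most $\beta t$, where $t\le\beta$ and $\beta$ is a small constant. Let $b_k$ be the image of $a_k$. Then $\|b_k\|=1+O(\beta)$ for $k=0,1,2,3$.

For $k\ge1$, choose $l\in\{1,2,3\}$ with $|k-l|=1$. The squared distances from the images of $x_{k,+}$ and $x_{k,-}$ to the image of $x_{l,+}$ are both $1+O(\beta t)$. Their difference is $4t\langle b_k,(k-l)b_0-tb_l\rangle$. Hence $\langle b_k,b_0\rangle=O(\beta)$.

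The components of $b_1,b_2,b_3$ along a unit normal to $b_0$ are therefore each $\pm1+O(\beta)$. They sum to zero, which is impossible for small enough $\beta$. So some distance changes by more than $\beta t$. Since $\sum_{i,j}\delta_{ij}^2=O(1)$, the *Stress* is $\Omega(t)$. ∎

## C Complexity Analysis of the FoldRed Algorithm

One SVD expresses the centered data in at most $D'=\min\{n,D\}$ coordinates, using $O(nDD')$ operations. If their rank is at most $d$, we return them unchanged.

Algorithm 1 defines a plane at every node, but only the nodes on the paths to occupied leaves affect the output. There are at most $n(7L+2)$ of them. At each such node, the weights take $O(n)$ operations, since they involve at most five edge functions. The weighted PCA takes $O(nD'^2)$ operations, and the reflection on the edge to the parent takes $O(D'^3)$. Applying the reflections to all points takes $O(nLD'^2)$ operations. The total is $O(nDD'+n^2D'^2L)$. Comparing the outputs in Corollary 6 adds $O(n^2D')$ operations per run.
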